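# Order-Optimal Covering Radii for Subspace Tracking under Arbitrary Outliers, With and Without a Stored Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a $d$-dimensional estimate can cover a moving $k$-dimensional subspace when most samples may be arbitrary. We assume that the clean samples in a window of length $T$ keep a $k$th singular value of at least $\sigma$ after any $\gamma T-1$ of them are deleted. We also assume that the $j$ largest singular values of their deviation from the target have Euclidean norm at most $\eta_j$. For $d\ge 2k/\gamma$, a convex min–max rescaling of the window gives a covering radius of order $\sigma^{-1}(\eta_k+\sqrt{k/(\gamma d)}\,\eta_d)$. A deterministic recursion that stores only $2d$ vectors attains the same bound with $\eta_{\gamma T}$ in place of $\eta_d$, once $d$ exceeds $k/\gamma$ by a factor logarithmic in the signal-to-noise ratio. For $\gamma$ below an absolute constant and sufficiently large window and ambient dimension, both radii are optimal up to absolute constants for every noise spectrum. The first is optimal among all estimators. The second is optimal among deterministic trackers that store $O(d)$ vectors and access them through inner products and linear combinations.

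## I. INTRODUCTION

A subspace tracker maintains a low-dimensional model of a data stream while that model changes. GROUSE [1] does so by gradient steps on the Grassmannian. GRASTA [2] and ReProCS-type methods [3] also handle corruptions that affect few coordinates. GREAT [4] has deterministic error bounds when every sample has bounded noise. Bharadwaj et al. [5] proposed a coordinate-free description of corruption: a Grassmannian ball around the top-$d$ singular subspace of a data window, where $d$ may exceed the target dimension $k$. They identified the least radius at which such a ball covers the target. Their bound on this radius grows with the size of the corruption, and their empirical choice of radius does not guarantee coverage.

Work on wholly corrupted samples has mostly concerned a fixed data set. In $\mathbb R^n$, noise-free recovery is possible under general-position assumptions when the clean fraction exceeds $k/n$ [6], [7]. Bhaskara and Kumar [8] trade extra dimensions and discarded columns for a Frobenius-norm approximation. The first stage of RANSAC+ [9] finds an $O(k)$-dimensional cover from independent samples, with an error governed by the trace of the noise covariance. For mean estimation with a known covariance bound, SIFT [10] finds a low-dimensional cover with dimension-free error. The streaming method of [11] estimates one leading direction from independent samples with a small corrupted fraction.

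We keep the notion of coverage from [5] and ask for the smallest radius that a tracker can guarantee. Corrupted samples may have any size, arrive in any order, and form a majority. The clean samples need not be random.

We make three contributions, all under the excitation and noise conditions of Section III.

1. We give a convex min–max problem whose solution covers the target with a radius proportional to the noise whenever $d+1>k/\gamma$. Only the top $d$ singular values of the noise enter. A warm-started algorithm solves it approximately, using on average little more than one eigendecomposition per sample on long windows.
2. We give a deterministic tracker that stores $2d$ vectors and no window. When $d$ is larger by a logarithmic factor, its radius has the same form, with the top $\gamma T$ noise singular values in place of the top $d$.
3. We prove matching lower bounds for $d\ge2k/\gamma$, small enough $\gamma$, and large enough $T$ and $n$. The bound for limited memory applies to deterministic trackers built from inner products and linear combinations.

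To our knowledge, neither rate was previously known for subspaces of general dimension.

Section II fixes notation and Section III states the model. Section IV presents the two trackers and the lower bounds. Section V works out two examples, and Section VI concludes. All proofs are in the Appendix.

## II. PRELIMINARIES

### A. Notation

Singular values $\sigma_j(A)$ and eigenvalues $\mu_j(A)$ of positive semidefinite matrices are listed in decreasing order and continued by zeros. We use the norms

$$\|A\|_{(j)}:=\big(\sigma_1^2(A)+\dots+\sigma_j^2(A)\big)^{1/2},$$

which range from the spectral norm $\|A\|_2$ to the Frobenius norm $\|A\|_F$. They do not increase when columns are deleted, and $\|AZ\|_F\le\|A\|_{(j)}$ if $Z$ has $j$ orthonormal columns. For an index set $J$, $A_J$ is the column submatrix and $A_{JJ}$ the principal submatrix. A top-$d$ eigenspace of $A$ is written $\mathcal V_d(A)$. The letters $c,C$ denote positive absolute constants.

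### B. Grassmannian Geometry

For $\mathcal U$ in the Grassmannian $\mathrm{Gr}(k,n)$, let $U$ be an orthonormal basis, $P_{\mathcal U}=UU^\top$ and $P_{\mathcal U}^\perp=I-P_{\mathcal U}$. Subspaces of equal dimension have chordal distance $d_c(\mathcal U,\mathcal V)=\|P_{\mathcal U}-P_{\mathcal V}\|_F/\sqrt2$. The *covering radius* of a subspace $\mathcal Y$ is

$$r(\mathcal U,\mathcal Y):=\|P_{\mathcal Y}^\perp U\|_F\le\sqrt k .$$

By [5, Sec. IV-B], the chordal ball of radius $\rho$ around $\mathcal Y\in\mathrm{Gr}(d,n)$ has an element containing $\mathcal U$ exactly when $\rho\ge r(\mathcal U,\mathcal Y)$. We allow estimates of dimension less than $d$, since enlarging an estimate cannot increase $r$.

## III. PROBLEM STATEMENT

Let $w_1,w_2,\ldots\in\mathbb R^n$ be nonzero samples, and let $W=W_t=[w_{t-T+1}\ \cdots\ w_t]$ be the current window. Throughout, $1\le k\le d$ and $N:=d+1\le\min\{n,T\}$. Fix an integer $1\le g\le T$, and put $\gamma=g/T$. Fix also $\sigma>0$ and a *noise profile*, meaning numbers $0\le\eta_1\le\eta_2\le\cdots$ with $\eta_j^2/j$ nonincreasing.

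**Definition 1 (Admissible target).** A subspace $\mathcal U\in\mathrm{Gr}(k,n)$ is *admissible* for $W$ if there is a set $J$ of at least $g$ columns, called clean, such that

$$\sigma_k(W_{J'})\ge\sigma\quad\text{whenever }J'\subseteq J\text{ and }|J\setminus J'|<g,\tag{1}$$

$$\|P_{\mathcal U}^\perp W_J\|_{(j)}\le\eta_j\quad\text{for all }j.\tag{2}$$

Condition (1) asks for excitation that survives the loss of fewer than $g$ clean samples. A constant profile in (2) is the Frobenius bound used in [5], and $\eta_j=\sqrt j\,\eta_1$ is a spectral-norm bound. The set $J$ is unknown, and nothing is assumed about the other columns.

We seek an estimate $\mathcal Y_t$ of dimension at most $d$ that makes $r(\mathcal U,\mathcal Y_t)$ small for every admissible $\mathcal U$. The results are expressed through

$$\varrho(d,j):=\frac1\sigma\Big(\eta_k+\sqrt{\frac{k}{\gamma d}}\;\eta_j\Big).$$

**Remark 1 (Drift).** Suppose the clean samples are $w_s=\bar w_s+e_s$, with $\bar w_s\in\mathcal U_s$ and $d_c(\mathcal U_{s-1},\mathcal U_s)\le\delta$. Then

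$$P_{\mathcal U_t}^\perp\bar w_s=\sum_{s<l\le t}(P_{\mathcal U_{l-1}}-P_{\mathcal U_l})\bar w_s .$$

Grouping the terms by $l$ shows that $\mathcal U_t$ satisfies (2) with $\eta_j=\|[e_s]_{s\in J}\|_{(j)}+\sqrt2\,T\delta\,\|[\bar w_s]_{s\in J}\|_2$. The upper bounds below therefore apply to moving targets.

**Remark 2 (The unweighted window).** Extra dimensions alone give little protection. Add to noise-free clean data $d-k+1$ large samples, orthogonal to the target and to each other. The top-$d$ singular subspace then has covering radius $1$, however many clean samples there are.

## IV. ROBUST SUBSPACE TRACKING

Both trackers reweight the samples so that almost all clean ones have a small residual. The next lemma, which adapts the covering argument of [5], shows that this suffices.

**Lemma 1 (Residual and radius).** *Let $\mathcal U$ be admissible, and suppose $\|P_{\mathcal Y}^\perp W_{J'}\|_2\le R$ for some $J'$ as in (1). Then*

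$$r(\mathcal U,\mathcal Y)\le(\eta_k+\sqrt k\,R)/\sigma,\qquad \|P_{\mathcal Y}^\perp U\|_2\le(\eta_1+R)/\sigma .$$

To choose the weights, fix $\epsilon\in(0,1]$. For $x\in\mathbb R^T$, set $p_i=e^{x_i}/\|w_i\|^2$, $D=\operatorname{diag}(\sqrt{p_i})$, and

$$G(x):=DW^\top WD+\epsilon^2\operatorname{diag}(e^{x_i}),\qquad \mathcal Y(x):=\mathcal V_d(WD^2W^\top).$$

We consider the min–max problem

$$\min_{x\in\mathbb R^T}F(x),\qquad F(x):=\max_{\mathcal V\in\mathrm{Gr}(N,T)}\log\det\big(V^\top G(x)V\big)-\frac NT\sum_i x_i .\tag{3}$$

The inner maximum equals $\sum_{j\le N}\log\mu_j(G(x))$. For $N=n$ and $\epsilon=0$, problem (3) is Barthe's program for radial isotropic position [12], which underlies Forster's transform [13] and was used in [6]. Keeping only $N$ eigenvalues is what limits the effect of the noise to its leading singular values. The gradient of the inner maximum consists of top-eigenspace leverage scores, which SIFT [10] uses for filtering.

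Call $x$ *$(K,\xi)$-balanced* if there is $\theta>0$ with $\mu_N(G(x))\le K\theta$ such that, for every index set $L$, some orthogonal projector $\Pi$ satisfies

$$\operatorname{rank}\Pi\le N,\qquad\theta\Pi\preceq G(x),\qquad\operatorname{tr}\Pi_{LL}\ge N|L|/T-\xi .\tag{4}$$

**Lemma 2 (Balance).** *The function $F$ is convex and attains its minimum. Every minimizer is $(1,0)$-balanced.*

One balanced scaling gives a spectral approximation of all large subsets of the window at once.

**Theorem 1 (Covering from the window).** *Let $x$ be $(K,\xi)$-balanced and $\mathcal Y=\mathcal Y(x)$. For every set $J$ of columns and all $k\le d$ and $g\le|J|$ with $\gamma N>k+\xi$, there is $J'\subseteq J$ with $|J\setminus J'|<g$ and*

$$\|P_{\mathcal Y}^\perp W_{J'}\|_2^2\le\frac{K}{\gamma N-k-\xi}\sum_{j=k+1}^{N}\Big(\sigma_j^2(W_J)+\epsilon^2\|W_J\|_2^2\Big).\tag{5}$$

*Under the same condition, every admissible target with clean set $J$ satisfies*

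$$\sigma\,r(\mathcal U,\mathcal Y)\le\eta_k+\sqrt{\frac{Kk}{\gamma N-k-\xi}}\,\Big(\eta_d+\epsilon\sqrt d\,\|W_J\|_2\Big).\tag{6}$$

*Let $\mathcal Y^\star$ be any limit point, as $\epsilon\to0$, of estimates obtained from minimizers of (3). Then $\mathcal Y^\star$ satisfies (5) and (6) with $K=1$ and $\xi=\epsilon=0$. In particular, $r(\mathcal U,\mathcal Y^\star)\le\sqrt2\,\varrho(d,d)$ when $d\ge2k/\gamma$.*

The estimate $\mathcal Y^\star$ is defined from $W$ and $d$ alone. The quantities $k,g,\sigma,\eta_j$ are needed only to evaluate the radius, and the size of the corrupted samples does not appear.

### A. Algorithm

Algorithm 1 descends on a smoothed version of (3) and carries its weights from one window to the next. Given an accuracy $\xi\in(0,N]$, put

$$\zeta=\frac\xi3,\quad M=N-\zeta,\quad q=\Big\lceil\log_2\frac T\zeta\Big\rceil,\quad \alpha=\frac{\zeta}{4qN},\quad\varphi(\mu)=\frac{\mu^q}{1+\mu^q}.$$

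> **Algorithm 1 (Window tracker).** Input: $d,T,\epsilon,\xi$. For $t=T,T+1,\ldots$:
>
> 1. Delete the coordinate of $x$ belonging to the expired sample, if any. Give each new sample the coordinate $\log(M/(2T))$.
> 2. Add to all coordinates the constant that makes $\operatorname{tr}\varphi(G(x))=M$.
> 3. Set $v_i=\varphi(G(x))_{ii}-M/T$ for each $i$.
> 4. If $\|v\|_1>\zeta$, set $x\leftarrow x-\alpha\operatorname{sign}(v)$ and return to step 2.
> 5. Output $\mathcal Y_t=\mathcal Y(x)$.

**Theorem 2 (Amortized work).** *On every stream, each output of Algorithm 1 comes from a $(4,\xi)$-balanced vector. The total number of updates in step 4 up to time $t\ge T$ is at most*

$$72\,q\,(N/\xi)^2\log(6T/\epsilon^2)\;t/T .$$

**Remark 3 (Computational cost).** Take $d\ge2k/\gamma$ and $\xi=\gamma N/4$. Then (6) gives radius at most $4\varrho(d,d)$ plus a term proportional to $\epsilon$. The loop uses on average $1+O\big(\log(T/\gamma)\log(T/\epsilon)/(\gamma^2T)\big)$ eigendecompositions of size $T$ per sample. Updating the Gram matrix and forming the output cost $O(nTd+T^3)$. We count exact arithmetic and treat the monotone scalar equation in step 2 as solved exactly.

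### B. Covering without a stored window

The second tracker never revisits a sample. Its state is a matrix $S=fI+BB^\top$, where $B$ has at most $d$ columns. Put $\beta=2^{N/(2T)}-1$.

> **Algorithm 2 (Recursive tracker).** Input: $d,T$. Start a new copy with $S=I$ every $T$ samples, and retire each copy after $2T$ samples. On receiving $w_t$, each live copy does the following:
>
> 1. Set $p_t=\beta/(w_t^\top S^{-1}w_t)$ and $S\leftarrow S+p_tw_tw_t^\top$.
> 2. Set $f=\mu_N(S)$, and raise every smaller eigenvalue of $S$ to $f$.
>
> For $t\ge T$, output $\mathcal Y_t=\operatorname{range}(S-fI)$ from the copy that has processed between $T$ and $2T-1$ samples.

The algorithm stores $2d$ vectors and costs $O(nd^2)$ per sample. Step 2 is the shrinkage of Frequent Directions [14], with the removed mass kept as a multiple of the identity. Step 1 gives all samples the same leverage on arrival. The analysis borrows the determinant argument used for online leverage scores in [15].

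**Theorem 3 (Covering in small memory).** *At every time $t\ge T$, and for every target admissible for $W_t$ with clean set $J$, the output of Algorithm 2 satisfies Lemma 1 with*

$$R^2=\max\Big\{\frac{6\eta_g^2}{\gamma N},\ \frac{\|W_J\|_2^2}{e^{\gamma N/(6k)}-1}\Big\}.\tag{7}$$

*In particular, $r(\mathcal U,\mathcal Y_t)\le\sqrt6\,\varrho(d,g)$ if $\eta_g>0$ and*

$$N\ge\frac{12k}{\gamma}\log\frac{k\|W_J\|_2^2}{\eta_g^2}.\tag{8}$$

Suppose only a Frobenius bound $\eta$ is available, $d\ge2k/\gamma$, and (8) holds. Then both $\mathcal Y^\star$ and Algorithm 2 have radius $O(\eta/\sigma)$. This has the form of the bound in [5], but $\eta$ now measures the clean samples only.

### C. Lower bounds

An *$m$-vector tracker* is a deterministic algorithm that stores at most $m$ vectors of $\mathbb R^n$, starting from a fixed list. At each time it learns $\|w_t\|$ and the inner products of $w_t$ with the stored vectors. It then replaces the list by at most $m$ linear combinations of those vectors and $w_t$. Its estimate lies in the span of the list. Scalar memory and computation are unrestricted.

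Frequent Directions is of this type, as is fully observed GROUSE with a fixed initialization. Algorithm 2 is a $2d$-vector tracker.

**Theorem 4 (Lower bounds).** *Fix any $\sigma>0$ and any noise profile.*

*(i) Let $h=\lfloor T/(g+k-1)\rfloor$ and $d<hk\le n$. For every estimator of dimension at most $d$, some window has a noise-free admissible target with $r^2\ge k-d/h$.*

*(ii) Let $\gamma\le3/4$, $d\ge2k/\gamma$, $n\ge4d$ and $T\ge Cd^3/k^2$. For every estimator of dimension at most $d$, some window has an admissible target with*

$$r\ge c\min\{\sqrt k,\ \varrho(d,d)\}.$$

*(iii) Let $\gamma\le1/200$, $m\ge k/\gamma$, $T\ge Cm$ and $n\ge2T$. For every $m$-vector tracker, some stream has a target admissible for $W_T$ with*

$$r\ge c\min\{\sqrt k,\ \varrho(m,g)\}.$$

*The instances in (ii) and (iii) satisfy $\|W_J\|_2\le C\sigma$.*

Without noise, Theorem 1 gives $\mathcal U\subseteq\mathcal Y^\star$ for $d\ge\lfloor k/\gamma\rfloor$. Part (i) shows that this dimension is the least possible when $k=1$. The same holds when $T=h(g+k-1)$ and $g>hk(k-1)$, since then $\lfloor k/\gamma\rfloor=hk$.

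Part (ii) matches Theorem 1. Its factor $\gamma^{-1/2}$ has a known analogue in list-decodable mean estimation [16]. Part (iii), with $m=2d$, matches Theorem 3 under (8). In these ranges, giving up the window replaces $\eta_d$ by $\eta_g$. This costs nothing under a Frobenius bound, and it multiplies $\varrho$ by a factor of order $\sqrt{g/d}$ under a spectral bound. Part (iii) does not address randomized trackers, which can achieve spectral guarantees in small memory for $k=1$ when there are no outliers [17].

## V. EXAMPLES

Both examples are analytical. We report no numerical experiments.

### A. Case 1: Sensor faults in system identification

When samples are overlapping trajectory segments, one faulty measurement corrupts several consecutive columns. Take the dimensions $n=20$, $k=13$, $d=16$ and $T=100$ used in [5]. Then $g=77$ satisfies $\gamma N>k$.

Suppose that at most $11$ columns are corrupted, that the others lie exactly in the target, and that any $13$ of those are independent. At least $89-76=13$ clean columns survive in (1). Hence $\mathcal Y^\star$ contains the target, whatever the size of the fault. By Remark 2, four arbitrary columns can already defeat the unweighted window.

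### B. Case 2: High-dimensional Gaussian noise

Let $w_i=Ua_i+e_i$, where all $a_i\sim\mathcal N(0,\Sigma_a)$ and $e_i\sim\mathcal N(0,\Sigma_e)$ are independent and $\Sigma_a\succeq\lambda I$. Let $T\ge44k$ be divisible by $4$. An adversary inspects the window and replaces up to half of it. Take $g=T/4$ and $d=8k$.

With probability at least $1-Ce^{-cT}$, two bounds hold. Lemma 3 in the Appendix, applied to the whitened vectors $U^\top w_i$, gives (1) with $\sigma=c\sqrt{T\lambda}$. The standard Gaussian norm bound [18] gives (2) with $\eta_j^2=Cj\,(T\|\Sigma_e\|_2+\operatorname{tr}\Sigma_e)$. Inequality (5) and Lemma 1 then yield

$$\|P_{\mathcal Y^\star}^\perp U\|_2\le C\sqrt{\frac{\|\Sigma_e\|_2+\operatorname{tr}(\Sigma_e)/T}{\lambda}} .$$

The bound for the $O(k)$-dimensional cover in [9, Thm. 1] has order $\sqrt{(k\|\Sigma_e\|_2+\operatorname{tr}\Sigma_e)/\lambda}$. For white noise, ours is smaller by a factor of order $\sqrt{\min\{n,T\}}$.

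## VI. CONCLUSION

With suitable sample weights, about $k/\gamma$ dimensions suffice to cover a $k$-dimensional target that is excited as in (1), whatever the remaining samples are. In the ranges of Theorem 4, we found the best covering radius up to constants for unrestricted estimators and, under (8), for deterministic $m$-vector trackers. We have not determined whether the logarithm in (8) is necessary, what the optimal radius is for $d$ close to $k/\gamma$, or how much randomization helps in small memory.

## APPENDIX

We use the standard inequalities of Weyl, Cauchy, Poincaré and Ky Fan [19] without further comment.

*Proof of Lemma 1.* Let $V,Z,\Sigma$ hold the top $k$ left singular vectors, right singular vectors and singular values of $W_{J'}$. Then $V=W_{J'}Z\Sigma^{-1}$, so (1) and (2) give

$$\|P_{\mathcal Y}^\perp V\|_2\le R/\sigma,\qquad\|P_{\mathcal U}^\perp V\|_2\le\eta_1/\sigma,\qquad\|P_{\mathcal U}^\perp V\|_F\le\eta_k/\sigma .$$

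The matrices $P_{\mathcal V}^\perp U$ and $P_{\mathcal U}^\perp V$ have the same singular values. Both claims now follow from $P_{\mathcal Y}^\perp U=P_{\mathcal Y}^\perp VV^\top U+P_{\mathcal Y}^\perp P_{\mathcal V}^\perp U$. $\square$

*Proof of Lemma 2.* Put $X=\operatorname{diag}(x)$ and $G_0=G(0)\succeq\epsilon^2I$. The matrix $G(x)=e^{X/2}G_0e^{X/2}$ has the same eigenvalues as $G_0^{1/2}e^XG_0^{1/2}$. By the Cauchy–Binet formula, $\det(V^\top G_0^{1/2}e^XG_0^{1/2}V)$ is a nonnegative combination of exponentials of linear functions of $x$. Its logarithm is convex, and maximizing over $V$ shows that $F$ is convex.

The function $F$ is unchanged when a constant is added to all coordinates. If $N=T$, it is constant. If $N<T$, order the coordinates as $x_{[1]}\ge\dots\ge x_{[T]}$. Then

$$F(x)\ge N\log\epsilon^2+\Big(\sum_{j\le N}x_{[j]}-\frac NT\sum_ix_i\Big).$$

The bracket is continuous, positively homogeneous, and positive for nonconstant $x$. Hence $F$ is coercive on $\{\sum_i x_i=0\}$ and attains its minimum.

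Let $x$ be a minimizer and $G=G(x)$. An inner maximizer $V$ satisfies $\mu_j(V^\top GV)=\mu_j(G)$ for every $j\le N$, so it spans a top-$N$ invariant subspace. In particular, $\mu_N(G)VV^\top\preceq G$.

Let $\Delta$ be the diagonal indicator matrix of $L$. Along the corresponding direction, $G$ has derivative $(\Delta G+G\Delta)/2$. Since $GV=V(V^\top GV)$, the derivative of $\log\det(V^\top GV)$ is $\operatorname{tr}(V^\top\Delta V)$. By Danskin's theorem, the one-sided derivative of a maximum of smooth functions over a compact set is the largest derivative among the maximizers [20, Sec. 2.8]. This derivative of $F$ is nonnegative at $x$. Thus some maximizer has $\operatorname{tr}(V^\top\Delta V)\ge N|L|/T$. Take $\Pi=VV^\top$ and $\theta=\mu_N(G)$. $\square$

*Proof of Theorem 1.* Let $L\subseteq J$ consist of $g$ indices with the smallest weights. Put $p=\max_{i\in L}p_i$ and $J'=\{i\in J:p_i\ge p\}$. Then $|J\setminus J'|<g$, and

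$$p\,\|P_{\mathcal Y}^\perp W_{J'}\|_2^2\le\|P_{\mathcal Y}^\perp WD\|_2^2=\sigma_N^2(WD)\le\mu_N(G(x))\le K\theta .\tag{9}$$

Choose $\Pi$ for $L$ as in (4). The matrix $\Pi_{LL}$ has at most $N$ nonzero eigenvalues, each at most $1$. We also have

$$G(x)_{LL}=D_{LL}\big(W_L^\top W_L+\epsilon^2\operatorname{diag}(\|w_i\|^2)\big)D_{LL},$$

and therefore

$$\theta\mu_j(\Pi_{LL})\le\mu_j(G(x)_{LL})\le p\big(\sigma_j^2(W_J)+\epsilon^2\|W_J\|_2^2\big).$$

Use the bound $1$ for $j\le k$ and this bound for $k<j\le N$. Writing $\tau$ for the sum in (5), we obtain

$$\gamma N-\xi\le\operatorname{tr}\Pi_{LL}\le k+p\tau/\theta .$$

Combining this with (9) proves (5).

For an admissible target, $\sigma_{k+j}(W_J)\le\sigma_j(P_{\mathcal U}^\perp W_J)$ and $N-k\le d$. Thus $\tau\le\eta_d^2+d\epsilon^2\|W_J\|_2^2$, and Lemma 1 gives (6).

Limit points exist by compactness of the Grassmannian. There are finitely many sets $J'$, so both inequalities pass to the limit along a subsequence. Finally, $d\ge2k/\gamma$ implies $\gamma N-k\ge\gamma d/2$. $\square$

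*Proof of Theorem 2.* **Balance at termination.** Let $\mu_a$ and $u_a$ be the eigenvalues and orthonormal eigenvectors of $G(x)$, and take $\theta=1/2$. From $N\varphi(\mu_N)\le M$ we get $\mu_N^q\le M/\zeta\le2^q$. Hence $\mu_N\le4\theta$.

Given $L$, put $c_a=\sum_{i\in L}u_{a,i}^2\in[0,1]$. The stopping rule gives

$$\sum_a\varphi(\mu_a)c_a\ge M|L|/T-\zeta\ge N|L|/T-2\zeta .$$

Eigenvalues below $1/2$ contribute at most $T2^{-q}\le\zeta$. The remaining coefficients $\varphi(\mu_a)$ lie in $[0,1]$ and sum to at most $N$. Their contribution is therefore at most the sum of the $N$ largest remaining $c_a$, or of all of them if fewer remain. The projector onto the corresponding eigenvectors satisfies (4).

**Descent.** Let $\psi(\mu)=q^{-1}\log(1+\mu^q)$, so that $\mu\psi'(\mu)=\varphi(\mu)$. This function is increasing and $1$-Lipschitz, with $\psi(0)=0$ and $\psi(\mu)\ge\max\{0,\log\mu\}\ge(M/T)\log\mu$. Define

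$$\Phi(x)=\operatorname{tr}\psi(G(x))-\frac MT\sum_ix_i .$$

Since $G(x)\succeq\epsilon^2\operatorname{diag}(e^{x_i})$, we always have $\Phi\ge M\log\epsilon^2$. The gradient of $\Phi$ is the vector $v$ of step 3. Step 2 minimizes $\Phi$ along the constant direction, and it is solvable because $0<M<T$.

Consider $x+su$ with $\|u\|_\infty\le1$. Let $\mu_a$ now be the eigenvalues of $G(x+su)$, and write $\Delta_{ab}$ for the entries of $\operatorname{diag}(u)$ in its eigenbasis. The divided-difference formula for the derivative of a matrix function [19, Sec. V.3] gives

$$\frac{d^2}{ds^2}\Phi(x+su)=\sum_{a,b}\Delta_{ab}^2\,\frac{\varphi(\mu_a)-\varphi(\mu_b)}{\mu_a-\mu_b}\,\frac{\mu_a+\mu_b}2,$$

where the quotient is $\varphi'(\mu_a)$ at equal eigenvalues.

For $\mu_a\ge\mu_b$ we have $\varphi(\mu_b)\ge(\mu_b/\mu_a)^q\varphi(\mu_a)$, so the quotient is at most $q\varphi(\mu_a)/\mu_a$. Each summand is thus at most $q\Delta_{ab}^2(\varphi(\mu_a)+\varphi(\mu_b))$. Also $\sum_b\Delta_{ab}^2\le1$, and each eigenvalue grows by a factor of at most $e^s$. After step 2 and for $0\le s\le\alpha$, the second derivative is therefore at most $2qe^{qs}M\le4qN$. Each update in step 4 lowers $\Phi$ by at least

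$$\alpha\zeta-2qN\alpha^2=\frac{\xi^2}{72qN}.\tag{10}$$

**Moving the window.** Put $\ell=\log(6T/\epsilon^2)$, and note that $M\ge1$. Initially $\operatorname{tr}\psi(G)\le\operatorname{tr}G\le M$, so $\Phi$ exceeds its lower bound by at most $M\ell$.

Let $G^-$ be $G$ with row and column $i$ deleted, and put $z=\operatorname{tr}\psi(G)-\operatorname{tr}\psi(G^-)$. Interlacing gives $z\ge0$. Applied to the positive decreasing function $\psi(\mu)-\log\mu$, it also gives

$$z\ge\log\frac{\det G}{\det G^-}=-\log (G^{-1})_{ii}\ge x_i+\log\epsilon^2 .$$

Hence $z\ge(M/T)(x_i+\log\epsilon^2)$. Deleting a sample thus raises $\Phi$ by at most $(M/T)\log\epsilon^{-2}$.

Inserting a sample raises $\operatorname{tr}G$ by at most $M/T$. By interlacing and the Lipschitz bound, the same holds for $\operatorname{tr}\psi(G)$. The linear term contributes $(M/T)\log(2T/M)$. One shift of the window therefore raises $\Phi$ by at most $M\ell/T$.

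The total decrease available up to time $t$ is at most $M\ell\,t/T$. Dividing by (10) proves the bound, and with it termination. $\square$

*Proof of Theorem 3.* Consider the copy that reports at time $t$. It has processed the whole window. Both steps increase $S$ in the semidefinite order, so at all times

$$S\succeq I+\sum_i p_iw_iw_i^\top,\tag{11}$$

where the sum runs over the samples processed so far.

Step 1 multiplies $\det S$ by $1+\beta$. It leaves the last $n-N$ eigenvalues equal to $f$, since $S-fI$ has rank at most $N$ after the update. Step 2 leaves the first $N$ eigenvalues unchanged. Their product is therefore at most $(1+\beta)^{2T}=2^N$, which gives $f\le2$.

Define $L$, $p$ and $J'$ from this copy's weights as in the proof of Theorem 1. On $\mathcal Y_t^\perp$ the matrix $S$ equals $fI$, so (11) yields

$$p\,\|P_{\mathcal Y_t}^\perp W_{J'}\|_2^2\le f-1\le1 .$$

Now build $I+\sum_{i\in L}p_iw_iw_i^\top$ in time order. By (11), the partial sum before sample $i$ is dominated by the matrix $S$ used to compute $p_i$. Each term thus multiplies the determinant by at least $1+\beta$. Consequently,

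$$\frac{\gamma N}{3}\le g\log(1+\beta)\le\sum_j\log\big(1+p\,\sigma_j^2(W_L)\big)\le k\log\big(1+p\|W_J\|_2^2\big)+p\,\eta_g^2 .$$

The last step uses $\sum_{j>k}\sigma_j^2(W_L)\le\|P_{\mathcal U}^\perp W_L\|_F^2\le\eta_g^2$. One of the two final terms is at least $\gamma N/6$, so $1/p$ is at most the maximum in (7).

Put $y=\gamma N/(6k)$. Under (8), $(e^y-1)/y\ge e^{y/2}\ge k\|W_J\|_2^2/\eta_g^2$. The first entry in (7) is then the larger one, and Lemma 1 completes the proof. $\square$

The lower bounds use frames that tolerate erasures. Such frames are known [21], and we include the short argument.

**Lemma 3 (Robust frames).** *Let $s\ge44k$, and let $X\in\mathbb R^{k\times s}$ have independent standard Gaussian entries. With probability at least $1-2^{1-s/2}$, we have $\|X\|_2\le3\sqrt s$ and $\sigma_k(X_L)\ge2^{-16}\sqrt s/5$ for all $|L|\ge s/4$. Consequently there is an absolute constant $C_0$ such that, for all $s\ge C_0k$, some $X\in\mathbb R^{k\times s}$ with nonzero columns satisfies*

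$$\|X\|_2^2\le C_0s,\qquad X_LX_L^\top\succeq sI\quad\text{whenever }|L|\ge s/4 .\tag{12}$$

*Proof.* The bound $\mathbb P(\|X\|_2>\sqrt s+\sqrt k+u)\le e^{-u^2/2}$ [18] handles the norm. Put $\theta=2^{-16}$. For a fixed unit vector $v$, the probability that at least $s/8$ entries of $X^\top v$ lie in $[-\theta,\theta]$ is at most $2^s\theta^{s/8}=2^{-s}$.

The unit sphere has a $\theta/20$-net with at most $(60/\theta)^k\le2^{s/2}$ points. Outside the exceptional events, every unit $v$ and every $|L|\ge s/4$ therefore satisfy

$$\|X_L^\top v\|\ge\theta\sqrt{s/8}-3\theta\sqrt s/20\ge\theta\sqrt s/5 .$$

Rescaling gives (12). $\square$

*Proof of Theorem 4.* Symbols introduced here are local to this proof. Unused columns of a window are filled with fixed nonzero vectors and treated as corrupted.

**Part (i).** Take $h$ mutually orthogonal $k$-dimensional subspaces. Place in each $g+k-1$ columns, any $k$ of which are independent, and scale them so that (1) holds. All $h$ subspaces are admissible with zero noise. Since $\sum_l\|P_{\mathcal Y}U_l\|_F^2\le d$, one of them has $r^2\ge k-d/h$.

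**Two observations.** First, the monotonicity properties of the profile show that, for any index $j_0$ and any $a\ge1$,

$$\operatorname{rank}E\le aj_0\ \text{ and }\ \|E\|_2^2\le\frac{\eta_{j_0}^2}{aj_0}\quad\Longrightarrow\quad\|E\|_{(j)}\le\eta_j\ \text{ for all }j.\tag{13}$$

Thus (2) holds whenever the columns of $W_J-E$ lie in $\mathcal U$ for such an $E$.

Second, let $M=\lceil2d/k\rceil$, so that $2d\le Mk\le3d$. Work in $\mathbb R^{M+1}\otimes\mathbb R^k\subseteq\mathbb R^n$, with standard basis $e_0,\dots,e_M$ in the first factor. For $0\le\rho\le1$ and $1\le l\le M$, put

$$\mathcal U_l(\rho)=(e_0+\rho e_l)\otimes\mathbb R^k .$$

The natural orthonormal bases of these subspaces have joint Gram matrix $(1+\rho^2)^{-1}(\mathbf 1\mathbf 1^\top+\rho^2I)\otimes I_k$. Hence $\sum_lP_{\mathcal U_l(\rho)}$ has $Mk$ eigenvalues of at least $\rho^2/2$. If $\dim\mathcal Y\le d$, it follows that $\sum_lr^2(\mathcal U_l(\rho),\mathcal Y)\ge(Mk-d)\rho^2/2$, and so

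$$\max_l\,r(\mathcal U_l(\rho),\mathcal Y)\ge\rho\sqrt k/2 .\tag{14}$$

**Part (ii), first term.** Take $X$ from (12) with $s=T$. Let $W=\sigma T^{-1/2}e_0\otimes X$, with every column clean. Condition (1) holds since $g\le3T/4$. The window differs from a matrix with columns in $\mathcal U_l(\rho)$ by a matrix of rank at most $k$ and squared norm at most $C_0\rho^2\sigma^2$.

By (13), all $M$ targets are admissible when $\rho^2=\min\{1,\eta_k^2/(C_0k\sigma^2)\}$. Then (14) gives

$$r\ge c\min\{\sqrt k,\eta_k/\sigma\}.\tag{15}$$

This argument needs only $\gamma\le3/4$, $T\ge C_0k$ and $n\ge4d$. It proves (ii) for $\gamma>1/10$, because $\eta_d^2/d\le\eta_k^2/k$.

**Part (ii), second term.** Let $\gamma\le1/10$. Choose a prime $q\in[M,2M]$ and a set $\Lambda\subseteq\mathbb F_q$ of size $\lceil4\gamma q\rceil$. Since $q\ge4/\gamma$, its density $\pi=|\Lambda|/q$ lies in $[4\gamma,5\gamma]$.

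Let $\Omega$ be the set of polynomials over $\mathbb F_q$ of degree at most two. For $1\le l\le M$, put $b_l(\omega)=\mathbf 1\{\omega(l)\in\Lambda\}-\pi$. Under the uniform law on $\Omega$, any three of these variables are independent, with mean zero and variance at most $\pi$.

Take $X$ from (12) with $s=\lfloor T/q^3\rfloor$. The assumption on $T$ ensures $s\ge C_0k$. For each $\omega\in\Omega$, place in the window the block of $s$ columns

$$\lambda\Big(e_0+\rho\sum_{l=1}^Mb_l(\omega)e_l\Big)\otimes X,\qquad\lambda^2=\frac{3\sigma^2}{\pi q^3s}.$$

Fix $l$, and declare clean the $\pi q^3$ blocks with $\omega(l)\in\Lambda$. They contain $\pi q^3s\ge2g$ columns. After fewer than $g$ deletions, at least a third of these blocks retain $s/4$ columns or more. Their components in $e_0\otimes\mathbb R^k$ then give (1), by (12).

On the clean blocks, $b_l=1-\pi$. The clean matrix therefore differs from one with columns in $\mathcal U_l((1-\pi)\rho)$ by $E=\lambda\rho\,B\otimes X$, where the nonzero rows of $B$ list the values of $b_j$ for $j\ne l$. Three-wise independence gives $BB^\top\preceq\pi^2q^3I$. Thus

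$$\operatorname{rank}E\le3d,\qquad\|E\|_2^2\le3C_0\pi\rho^2\sigma^2\le15C_0\gamma\rho^2\sigma^2 .$$

By (13), all $M$ targets are admissible for this one window when $\rho^2=\min\{1,\eta_d^2/(45C_0\gamma d\sigma^2)\}$. Since $1-\pi\ge1/2$, (14) gives $r\ge\rho\sqrt k/4$. Together with (15), this proves (ii). In both constructions, (12) and $\rho\le1$ give $\|W_J\|_2\le C\sigma$.

**Part (iii).** We construct a stream on which the tracker receives the same numbers as on a reference stream, while the target is tilted into directions that it discards.

*The reference stream.* Put $z=\lfloor1/(8\gamma)\rfloor$, so that $z\ge25$ and $z\ge1/(9\gamma)$. Let $s$ be the least multiple of $4$ with $s\ge\max\{C_0k,32m/z\}$, and put $b=sz$. Since $m\ge k/\gamma$, we have $32m\le b\le Cm$. Let $B=\lfloor T/b\rfloor$, so that $B\ge T/(2b)$.

Take $X$ from (12), and form $\bar X\in\mathbb R^{k\times b}$ by repeating each column $z$ times. Call the $z$ copies of a column a group. Choose $U_0,V\in\mathbb R^{n\times k}$ and $F_1,\dots,F_B\in\mathbb R^{n\times b}$ whose columns are jointly orthonormal and orthogonal to the tracker's initial vectors.

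The reference stream starts with $T-Bb$ further orthonormal vectors, orthogonal to all of these. It continues with the blocks $\lambda U_0\bar X+\nu F_j$ for $j=1,\dots,B$, where

$$\lambda^2=\frac{2\sigma^2}{sB},\qquad\nu^2=\min\Big\{\frac{\eta_g^2}{7g},\frac{4C_0\sigma^2}{B}\Big\}.$$

Run the tracker on this stream, recording each stored vector as a formal combination of the initial vectors and the samples. At the end of block $j$, the coefficient vectors on that block lie in an $m$-dimensional subspace of $\mathbb R^b$. Let $Q_j$ be an orthonormal basis of it. Every vector stored later also has its block-$j$ coefficients in the range of $Q_j$.

*Selecting clean samples.* Fix $j$, and let $q_i^\top$ be the rows of $Q=Q_j$. We select a set $L_j$ of $3s/4$ indices, from distinct groups, such that

$$H:=\sum_{i\in L_j}q_iq_i^\top\preceq I/2 .\tag{16}$$

We use the barrier method of [22]. Start with $H=0$ and $u=1/4$, and maintain $H\prec uI$ and $\operatorname{tr}(uI-H)^{-1}\le4m$. Put $\delta=1/(3s)$ and $R=((u+\delta)I-H)^{-1}$. Then $\operatorname{tr}R+\delta\operatorname{tr}R^2\le\operatorname{tr}(uI-H)^{-1}\le4m$. The scores

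$$\frac{q_i^\top R^2q_i}{\delta\operatorname{tr}R^2}+q_i^\top Rq_i$$

sum to at most $3s+4m\le b/4$. At least $b/4$ indices lie in unused groups, so one of them has score at most $1$. Select it, and increase $u$ by $\delta$.

For this index $q_i^\top Rq_i<1$, so $H\prec uI$ is preserved. By the Sherman–Morrison formula, the new trace is

$$\operatorname{tr}R+\frac{q_i^\top R^2q_i}{1-q_i^\top Rq_i}\le\operatorname{tr}R+\delta\operatorname{tr}R^2\le4m .$$

After $3s/4$ steps we have $u=1/2$, which proves (16).

Let $Q'$ and $A'$ be the rows of $Q$ and of $\bar X^\top$ indexed by $L_j$, and let $Q''$ be the other rows of $Q$. Extend $A'$ to a $b\times k$ matrix by filling the other rows with

$$-Q''(Q''^\top Q'')^{-1}Q'^\top A' .$$

The columns of the result are orthogonal to those of $Q$. By (16), its squared norm is at most $2\|A'\|_2^2\le2C_0s$. Multiply it by $\kappa=(2C_0s)^{-1/2}$ and call the product $A_j$. Then $\|A_j\|_2\le1$ and $A_j^\top Q_j=0$, and $A_j^\top$ agrees with $\kappa\bar X$ on the columns in $L_j$.

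*The actual stream.* Replace block $j$ by

$$\lambda U_0\bar X+\nu VA_j^\top+\nu F_j(I-A_jA_j^\top)^{1/2}.$$

Inner products within a block are unchanged. Between blocks $j$ and $l<j$ they change by $\nu^2A_jA_l^\top$, which annihilates the range of $Q_l$. By induction on time, the tracker receives the same numbers and chooses the same coefficients as in the reference run. Since $A_j^\top Q_j=0$ for every $j$, its final estimate is orthogonal to $V$.

Let $J$ be the union of the sets $L_j$, and let $\mathcal U=\operatorname{range}(\lambda U_0+\nu\kappa V)$. We have $sB/4\ge T/(8z)\ge g$. After fewer than $g$ deletions, at least half of the blocks therefore retain $s/4$ clean columns or more. By (12), their $U_0$ components give (1).

The clean columns lie in $\mathcal U$ apart from their $F_j$ components. These components form a matrix of norm at most $\nu$ and rank at most $|J|\le3T/(4z)\le7g$. Hence (13) gives (2), and $\mathcal U$ is admissible.

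Finally, put $\rho=\nu\kappa/\lambda$. Then

$$\rho^2=\frac{\nu^2B}{4C_0\sigma^2},\qquad c\min\Big\{1,\frac{\eta_g^2}{\gamma m\sigma^2}\Big\}\le\rho^2\le1 .$$

It follows that $\|W_J\|_2\le C\sigma$ and

$$r(\mathcal U,\mathcal Y_T)\ge\|V^\top U\|_F=\frac{\rho\sqrt k}{\sqrt{1+\rho^2}} .$$

Combining this with (15), applied with $d=m$, proves (iii). $\square$
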